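# The domain of convergence of the infinite Arnoldi method and the waveguide eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ritz values of the Taylor version of the infinite Arnoldi method (IAR), and of its tensor implementation TIAR, in exact arithmetic. The method is expected to behave like a truncated Taylor series, with geometric convergence inside the Taylor disk and no convergence outside. We show that both halves of this expectation are false. The main result concerns problems of fixed size with algebraic entries and a polynomial row, such as the discretized waveguide eigenvalue problem, under two mild conditions on the starting vector. We construct an open set $\Omega$ and a rate function such that every eigenvalue in $\Omega$ excited by the starting vector is a limit of Ritz values as the number of iterations $m$ tends to infinity. In a generic sense, the rate is exact and there is no geometric convergence outside $\Omega$. The set $\Omega$ always reaches beyond the Taylor disk and always contains the concentric disk of one hundredth its radius, but it need not contain the Taylor disk. We also prove convergence for entire problems of finite order. Finally, we construct problems of every size $n$, holomorphic in an arbitrarily large disk, whose error is at least $m^{-2}$ for $m_0\le m\le n-2$, with $m_0$ independent of $n$.

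## 1. Introduction

Consider the nonlinear eigenvalue problem (NEP)
$$M(\lambda)v=0,\qquad v\in\mathbb C^n\setminus\{0\},$$
where $M$ is holomorphic near the shift $\lambda=0$ and $M(0)$ is invertible. The infinite Arnoldi method [10] applies Arnoldi's method to an operator built from the derivatives of $M$ at the shift. Its Taylor version, which we call IAR, was given the compact implementation TIAR by Jarlebring, Mele and Runborg [9]. They used it to compute leaky modes of periodic waveguides. In that problem the Dirichlet-to-Neumann maps introduce square roots, so $M$ has branch points.

When $M$ has a singularity, the operator behind IAR is unbounded and the usual theory of Arnoldi's method does not apply. The guiding picture in [9, Section 4.1] is therefore Taylor truncation. The experiments in the same paper do not fit this picture. Eigenvalues very close to the circle of convergence are found in 100 steps, and some Ritz values converge outside it. We ask where IAR converges, and how fast.

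There are three contributions, all for the unmodified algorithm in exact arithmetic.

- For algebraic problems satisfying assumptions (A1)–(A2) of Section 3, with $n$ fixed and $m\to\infty$, we determine the domain $\Omega$ and the rate of geometric convergence (Theorem 3.4). Every excited eigenvalue in $\Omega$ attracts a Ritz value. The rate holds whenever that Ritz value is isolated, and it is exact in measure within a family of rank-one perturbations.
- Under the same assumptions we describe $\Omega$ (Theorem 4.1). It always extends beyond the nearest branch point, and it contains a disk whose relative size does not depend on the problem. For a single square root, or a nonlinearity of rank one, it covers almost the whole plane. It can also omit part of the Taylor disk (Section 5.1).
- For problems of arbitrary size, we prove convergence when $M$ is entire of finite order (Theorem 2.2). In contrast, bounds on $M$ in a disk, however large, give no geometric rate that is uniform in $n$ (Theorem 5.1).

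We know of no earlier convergence theorem for the Ritz values of IAR in the presence of branch points. Restarting and compression of TIAR are analyzed in [17]. The recent convergence results [16, 21] concern contour integration and rational approximation of the resolvent.

Our starting point is that IAR solves a weighted Padé problem. For linear problems, a connection of this kind was developed by Sidi [22]. The factorial weights of IAR turn out to force its polynomials close to simultaneous (Hermite–Padé) approximants. The asymptotics of those were conjectured by Nuttall [18]. Published proofs cover one function [23], algebraic functions with linearly independent branches [13, 18], and special configurations of branch points [1, 5, 20]. They do not cover the waveguide problem, and they concern exact Hermite–Padé polynomials, which those of IAR are not. We therefore prove the statement that we need in the appendices.

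That proof uses harmonic maps into buildings [3, 6, 14], which were applied to WKB asymptotics in [11]. It also uses a maximum principle on a compact Riemann surface, in the tradition of [13, 18].

We write $[u]_i$ for the $i$th Taylor coefficient of $u$ at the origin and $[u]_{\le m}$ for its Taylor polynomial of degree $m$. Constants $c,C>0$ do not depend on $m$.

## 2. Characterization of the Ritz values

### 2.1. Least-squares reformulation

Let $x\neq0$ be the starting vector, and set
$$b:=M(0)x,\qquad f(\lambda):=M(\lambda)^{-1}b=\sum_{k\ge0}c_k\lambda^k .$$
A pole of $f$ at a point where $M$ is holomorphic is an eigenvalue, and we call such an eigenvalue *excited*. An eigenvalue with left eigenvector $w$ is excited if $w^Tb\ne0$, which holds for almost every $x$.

IAR [9, Algorithm 1] is Arnoldi's method with the Euclidean scalar product and starting vector $\mathbf x=(x,0,0,\dots)$, applied to the operator
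$$(\mathcal By)_j=\frac{y_{j-1}}{j}\quad(j\ge1),\qquad (\mathcal By)_0=-M(0)^{-1}\sum_{j\ge1}M^{(j)}(0)(\mathcal By)_j .$$
Let $H_m$ be the $m\times m$ Hessenberg matrix. TIAR produces the same matrix as long as the vectors $c_k$ are linearly independent. The eigenvalue approximations, which we call the *Ritz values*, are the zeros of
$$q_m(\lambda):=\det(I-\lambda H_m).$$
We also set $r_m:=[q_mf]_{\le m}$.

**Lemma 2.1 (Least-squares characterization).** *Among all polynomials $q$ of degree at most $m$ with $q(0)=1$, the polynomial $q_m$ is the unique minimizer of*
$$\mathcal J_m(q):=\Big(\sum_{j=0}^m\frac{\|[qf]_{m-j}\|^2}{j!^2}\Big)^{1/2}.$$

*Proof.* Comparing coefficients in $Mf=b$ shows by induction that block $j$ of $\mathcal B^k\mathbf x$ is $c_{k-j}/j!$ for $j\le k$, and zero for $j>k$. These vectors are linearly independent because $c_0\neq0$. The characteristic polynomial of $H_m$ is the unique monic $p$ of degree $m$ that minimizes $\|p(\mathcal B)\mathbf x\|$. With $q(\lambda)=\lambda^mp(1/\lambda)$, block $j$ of $p(\mathcal B)\mathbf x$ is $[qf]_{m-j}/j!$. ∎

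With $\varepsilon_m:=\mathcal J_m(q_m)$ we have
$$\|[r_m]_{m-j}\|\le j!\,\varepsilon_m. \tag{2.1}$$

### 2.2. Problems without singularities

Lemma 2.1 also holds when $\mathbb C^n$ is replaced by a Hilbert space. Combined with the idea of the Nuttall–Pommerenke theorem [19], it gives a first convergence result.

**Theorem 2.2 (Entire problems of finite order).** *Let $M$ be an entire function of finite order whose values are bounded operators on a Hilbert space. Suppose $M(0)$ is invertible and $M(\lambda)-M(0)$ is compact for all $\lambda$. Then the distance from any excited eigenvalue $\lambda_*$ to the nearest Ritz value tends to zero.*

*Proof.* The function $f$ is meromorphic in $\mathbb C$. Testing $\mathcal J_m$ with a fixed polynomial that cancels the poles in $|\lambda|\le\rho$ gives $\varepsilon_m\le C_\rho\rho^{-m}$. Hence $\varepsilon_m^{1/m}\to0$.

Finite order gives $\|[M]_k\|\le Ck!^{-2\beta}$ for some $\beta\in(0,1)$. Let $A_m\ge\|x\|$ be the largest norm of a coefficient of $r_m$. By (2.1), $\|[r_m]_{m-j}\|\le CA_m(j!\,\varepsilon_m)^\beta$. Therefore
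$$Mr_m-q_mb=\sum_{j=0}^m\sum_{k>j}[M]_k[r_m]_{m-j}\lambda^{m-j+k}$$
is bounded by $C_\rho\rho^mA_m\varepsilon_m^\beta$ on $|\lambda|\le\rho$, for any $\rho\ge1$.

On a small circle of radius $\rho_0$ around $\lambda_*$ we thus have $\|q_mf-r_m\|\le A_m\delta_m^m$, where $\delta_m\to0$. Multiply by $(\lambda-\lambda_*)^k$, with $k$ the order of the pole. The maximum principle then gives $|q_m(\lambda_*)|\le CA_m\delta_m^m$.

On the same circle $\max\|r_m\|\ge c^mA_m$, and hence $\max|q_m|\ge c^mA_m/C$. If $q_m$ had no zero within distance $\delta$ of $\lambda_*$, this maximum would be at most $(1+\rho_0/\delta)^m|q_m(\lambda_*)|$. That is impossible for large $m$. ∎

## 3. Derivation of the domain of convergence

In Sections 3 and 4 the size $n$ is fixed, and we assume the following.

**(A1)** The entries of $M$ are algebraic functions, and $f$ is not rational.

**(A2)** There is a constant vector $w$ such that $w^TM(\lambda)$ is a polynomial and $w^Tb\ne0$.

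When the non-polynomial terms come from boundary conditions, any interior row satisfies (A2) for almost every $x$.

### 3.1. The rate function

Let $X$ be the compact Riemann surface of the Galois closure of the field generated over $\mathbb C(\lambda)$ by the entries of $M$. Let $K$ be its field of meromorphic functions and $G$ its finite group of deck transformations. Let $o\in X$ be a point over $\lambda=0$ at which $M$ is the given germ. Removing the points over $0$ from $X$ gives $X'$, and removing also those over $\infty$ gives $X^\circ$. The Riemann surface of $f$ is $X_f=X/\{\sigma\in G:f\circ\sigma=f\}$.

Let $F:=(1,f)\in K^{n+1}$, and let $E$ be the $K$-span of the branches $F\circ\sigma$, $\sigma\in G$. Set
$$d:=\dim E\ge2,\qquad a:=1-1/d .$$
Let $E^0$ be the space of row vectors $\ell\in K^{n+1}$ that annihilate $E$. The dual space $E^*$ consists of the row vectors modulo $E^0$, and $F^\perp:=\{\ell\in E^*:\ell F=0\}$. Both $E$ and $E^0$ are $G$-stable. Their reduced echelon bases are unique, hence $G$-invariant, hence rational in $\lambda$.

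We will assign a growth rate to each linear form in $(q_m,r_m)$. Such an assignment has the following structure. A *filtration* is a function $h:E^*\setminus\{0\}\to\mathbb R$ for which there is a basis $\ell_1,\dots,\ell_d$ with
$$h\Big(\sum_j\alpha_j\ell_j\Big)=\max_{\alpha_j\ne0}h(\ell_j),\qquad\sum_jh(\ell_j)=0 .$$
We say that the basis *splits* $h$, and we call the numbers $h(\ell_j)$ the *levels* of $h$.

Any two filtrations are split by a common basis, and their distance is the Euclidean distance between their levels in that basis. The resulting space $\mathcal N$ is the Euclidean cone over the Tits building of $E^*$. It is a Euclidean building, in particular a complete CAT(0) space, and an apartment consists of the filtrations split by one basis [4, 12].

Define
$$U(h):=\max_{\ell}h(\ell),\qquad V(h):=\max_{\ell F=0}h(\ell),\qquad W(h):=\min_{\ell F\neq0}h(\ell).$$
In a splitting basis, $W(h)=\min\{h(\ell_j):\ell_jF\ne0\}$. Thus $h(\ell)$, $U$, $V$ and $-W$ are convex Lipschitz functions of $h$. Let $\nu\in\mathcal N$ equal $-1/d$ on $F^\perp$ and $a$ elsewhere. A basis that splits both $h$ and $\nu$ shows that $U=\max(V,W)$.

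**Lemma 3.1 (Harmonic filtration).** *There is a locally Lipschitz map $\zeta\mapsto h_\zeta$ from $X'$ to $\mathcal N$, with $h_{\sigma\zeta}(\ell)=h_\zeta(\ell\circ\sigma)$ for $\sigma\in G$, that has the following properties.*

(i) *Outside a relatively closed set $\Sigma$ of Hausdorff dimension zero, every point lies in a disk on which one basis splits all $h_\zeta$ and the levels $h_\zeta(\ell_j)$ are harmonic. We call such disks regular.*

(ii) *The function $\Phi(h_\zeta)$ is subharmonic for every convex, locally Lipschitz $\Phi:\mathcal N\to\mathbb R$.*

(iii) *The distance between $h_\zeta$ and $\log(1/|\lambda|)\,\nu$ is bounded near $o$.*

The proof is in Appendix A. From now on $h(\ell),U,V,W$ denote the corresponding functions of $\zeta$. The functions $V$ and $W$ descend to $X_f$, and $U$ depends only on $\lambda$. The *rate function* and the *domain of convergence* are
$$g:=U-V\ge0,\qquad \Omega:=\{g>0\}\cup\{o\}\subset X_f .$$
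The set $\Omega$ is open, but we do not claim that it is connected. On $\Omega\setminus\{o\}$ we have $U=W$, so $U$ is harmonic there.

Suppose $g>0$ at both $\zeta$ and $\sigma\zeta$. Then the subspace $\{h_\zeta<U\}$ equals both $F^\perp$ and $(F\circ\sigma)^\perp$, so $f\circ\sigma=f$. Hence $\lambda$ is injective on $\Omega$. We may therefore regard $\Omega$ as an open subset of the Riemann sphere that carries one meromorphic branch of $f$.

### 3.2. Growth of the Arnoldi polynomials

Call a sequence $P_m$ of $\mathbb C^{n+1}$-valued polynomials *admissible* if it satisfies three conditions:

- $P_m=[p_mF]_{\le m}$, where $p_m$ is the first entry of $P_m$;
- the largest norm of a coefficient of $P_m$ is $1$;
- $\max_{i\ge(a+\delta)m}\|[P_m]_i\|^{1/m}\to0$ for every $\delta>0$.

**Lemma 3.2 (Root asymptotics).** *Let $\kappa:=-\max_{|\lambda|=1}U$. For every admissible sequence and every row $\ell\in K^{n+1}\setminus E^0$,*
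$$\tfrac1m\log|\ell P_m|\to h(\ell)+a\log|\lambda|+\kappa\quad\text{in }L^1_{\rm loc}(X^\circ).$$
*For $\ell\in E^0$ the limit is $-\infty$.*

The proof is in Appendix B, and it uses only the properties stated in Lemma 3.1.

We use three standard consequences of $L^1_{\rm loc}$ convergence of subharmonic functions [8, Chapter 3]. Circle means converge, and Laplacians converge weakly. Moreover, a continuous limit is, up to $o(1)$, a locally uniform upper bound (Hartogs' lemma).

Set $\psi:=U+a\log|\lambda|+\kappa$. The row $e_1^T$ does not annihilate $F$, so $h(e_1^T)=U$ on $\Omega$. By Lemma 3.1(iii), $\psi$ is harmonic on all of $\Omega\cap\mathbb C$. Since $\frac1m\log|p_m|$ is subharmonic and uniformly bounded above near the origin,
$$\tfrac1m\log|p_m|\to\psi\ \text{ in }L^1_{\rm loc}(\Omega\cap\mathbb C),\quad\text{and $p_m$ has $o(m)$ zeros on each compact subset.}\tag{3.1}$$

The polynomials of IAR are not required to have any vanishing coefficients. The factorial weights nevertheless reduce their effective degree from $m$ to $am$.

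**Lemma 3.3 (Effective degree).** *After division by the largest norm of a coefficient, the sequence $(q_m,r_m)$ is admissible.*

*Proof.* Fix a small $\delta>0$. We claim that
$$\varepsilon_m\le m^{-(1/d-\delta)m}\quad\text{for large }m.\tag{3.2}$$
Given this, (2.1) yields $\|[r_m]_i\|\le m^{-\delta m}$ for $i\ge(a+2\delta)m$. By (A2), $q_m=[w^TMr_m]_{\le m}/w^Tb$, so $|[q_m]_i|\le Cm^{-\delta m}$ for $i\ge(a+3\delta)m$. The normalizing factor is at least $q_m(0)=1$, and the lemma follows.

To prove (3.2), let $k=\lceil(1+\delta)m\rceil$. Let $F'$ consist of the $d$ entries of $F$ in the pivot positions of the echelon basis of $E$. Its first entry is $1$, and $eF=AF'$ for a scalar polynomial $e\neq0$ and a polynomial matrix $A$.

The conditions $[pF']_i=0$ for $\lceil ak\rceil<i\le k$ are at most $ak$ linear equations for a polynomial $p$ of degree at most $\lceil ak\rceil$. Take a nonzero solution and normalize $\hat P=A[pF']_{\le k}$. This gives an admissible sequence, indexed by $k$, of degree at most $D=ak+O(1)<m$. Let $\hat p$ be its first entry.

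The value $\hat p(0)$ may be tiny, so we remove the zeros closest to the origin. Choose $\rho<1/2$ such that $|\lambda|\le\rho$ lies in $\Omega$ and $F$ is holomorphic there. Put $t=m^{-2/\delta}$. Let $\omega$ be the monic polynomial formed by the zeros of $\hat p$ in $|\lambda|\le t$, and let $q=\hat p/\omega$.

By (3.1), $\hat p$ has $o(m)$ zeros in $|\lambda|\le\rho$, and the mean of $\log|\hat p|$ on $|\lambda|=\rho$ is at least $-Cm$. Jensen's formula gives $|q(0)|\ge m^{-o(m)}$. Cauchy's estimate gives $\|[qF]_i\|\le C^m$ for $i\le m$.

For $D<i\le m$ we have
$$[qF]_i=\frac1{2\pi \mathrm i}\oint_{|\lambda|=2t}\frac{\hat pF-\hat P}{\omega\,\lambda^{i+1}}\,d\lambda ,$$
because the integral of $\hat P/(\omega\lambda^{i+1})$ vanishes when the contour is moved to infinity. The numerator is $O(\lambda^{k+1})$, and $|\omega|\ge t^{\deg\omega}$ on the contour. Hence $\|[qF]_i\|\le C^mt^{\delta m-o(m)}\le m^{-m}$, and
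$$\varepsilon_m\le\mathcal J_m(q/q(0))\le m^{o(m)}\Big(\frac1{(m-D)!}+m^{-m}\Big).$$
Since $m-D=(1/d-a\delta)m-O(1)$ and $a<1$, this proves (3.2). ∎

In particular, admissible sequences exist. By Lemma 3.2 they determine $h$ up to an additive constant, which is fixed because the levels sum to zero. The map in Lemma 3.1 is therefore unique.

### 3.3. Convergence of the Ritz values

To state that the rate is exact, we place an eigenvalue at a prescribed point. For $\xi\in\mathbb C^n$ and $\zeta\in X$ set
$$\varphi:=\lambda\,\xi^Tf,\qquad \tau:=1/\varphi(\zeta),\qquad M_\zeta:=M-\tau\lambda\,b\,\xi^T. \tag{3.3}$$
Then $M_\zeta f=(1-\tau\varphi)b$. If $\xi^Tx\neq0$, the problem $M_\zeta$ therefore has an excited eigenvalue at $\zeta$, for all but finitely many $\zeta$.

**Theorem 3.4 (Domain and rate of convergence).** *Suppose (A1)–(A2) hold, and let $m\to\infty$.*

(i) *The function $\frac1m\log\|f-r_m/q_m\|$ converges in $L^1_{\rm loc}(X^\circ)$. The limit is $-g$ on $\Omega$ and is nonnegative elsewhere.*

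(ii) *Let $\lambda_*\in\Omega\cap\mathbb C$ be a pole of $f$. Let $\Delta\subset\Omega\setminus\{0\}$ be a closed disk of radius $\rho$ centered at $\lambda_*$. For large $m$, the number $k_m$ of Ritz values $\theta\in\Delta$ satisfies $1\le k_m=o(m)$, and*
$$\prod_{\theta\in\Delta}\frac{|\theta-\lambda_*|}{\rho}\le e^{-mg(\lambda_*)+o(m)}. \tag{3.4}$$
*In particular, the nearest Ritz value converges to $\lambda_*$. Its error is at most $e^{-mg(\lambda_*)+o(m)}$ whenever $k_m=1$.*

(iii) *Let $\delta_m(\zeta)$ be the minimum of $1$ and the distance from $\lambda(\zeta)$ to the nearest Ritz value of $M_\zeta$. For almost every $\xi$,*
$$\tfrac1m\log\delta_m\to-g\quad\text{in measure on }X .$$

*Proof.* Normalize $P_m=(q_m,r_m)$ as in Lemma 3.3.

(i) The entries of $q_mf-r_m$ are given by rows that span $F^\perp$. By Lemma 3.2 the limit is $V-h(e_1^T)$. This equals $-g$ on $\Omega$. Outside $\Omega$ we have $V=U\ge h(e_1^T)$.

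(ii) Let the entry $f_j$ have a pole at $\lambda_*$. The row $\ell$ defined by $\ell P_m=q_m-r_{m,j}/f_j$ annihilates $F$ and is holomorphic at $\lambda_*$, where it equals $e_1^T$. Hartogs' lemma gives
$$\log|q_m(\lambda_*)|\le m\big(\psi(\lambda_*)-g(\lambda_*)\big)+o(m).$$
By (3.1), the mean of $\log|q_m|$ on $\partial\Delta$ is $m\psi(\lambda_*)+o(m)$, and $k_m=o(m)$. Jensen's formula gives (3.4). The nearest Ritz value is thus within $\rho\exp(-(g(\lambda_*)-o(1))m/k_m)$ of $\lambda_*$, and this tends to zero.

(iii) Passing to $M_\zeta$ divides $f$ by the scalar function $1-\tau\varphi$, which equals $1$ at the origin. By Lemma 2.1, $r_m$ is unchanged and $q_m$ is replaced by
$$\tilde q_m=[q_m-\tau\lambda\xi^Tr_m]_{\le m}=(1-\tau\varphi)q_m+\tau\lambda\,\ell_\xi P_m+\tau\,\xi^T[r_m]_m\lambda^{m+1},$$
where $\ell_\xi:=(\xi^Tf,-\xi^T)$. By admissibility, the last term decays faster than any exponential.

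The map $\xi\mapsto\ell_\xi$ is linear, and its image spans $F^\perp$. Only countably many proper subspaces $\{\ell\in F^\perp:h_\zeta(\ell)<V\}$ occur on the regular disks. Hence, for almost every $\xi$, we have $h(\ell_\xi)=V$ outside $\Sigma$.

Restrict $\zeta$ to a compact subset of $X^\circ$ that avoids the ramification points, the poles of $f$, and the zeros of $\varphi$ and $\varphi'$. Lemma 3.2 gives
$$\tfrac1m\log|\tilde q_m(\lambda(\zeta))|\to\psi-g\quad\text{in measure}.$$
For any $\epsilon>0$, Hartogs' lemma and Cauchy's estimate give $|\tilde q_m'|\le e^{m(\psi(\zeta)+\epsilon)}$ on a disk of fixed radius around $\lambda(\zeta)$. This proves the lower bound for $\delta_m$.

The upper bound is trivial where $g=0$. Where $g>0$, the derivative $\tilde q_m'(\lambda(\zeta))$ equals $-\tau\varphi'q_m$ up to terms of size at most $e^{m(\psi-g+\epsilon)}$. By (3.1), its $m$th root tends to $e^\psi$ in measure. Finally, a polynomial $p$ of degree at most $m$ has a zero within $m|p(\lambda)/p'(\lambda)|$ of any point $\lambda$ with $p'(\lambda)\neq0$. ∎

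## 4. Application to the waveguide problem

### 4.1. Shape of the domain

Let $R<\infty$ be the radius of the largest disk around the origin on which $f$ is meromorphic. It is at least the radius of convergence of the Taylor series of $M$. By the principal branch we mean the continuation of $f$ along rays from the origin.

**Theorem 4.1 (Comparison with the Taylor disk).** *Suppose (A1)–(A2) hold.*

(i) *$\Omega$ contains points of the principal branch with $|\lambda|>R$.*

(ii) *$\Omega$ contains the disk $|\lambda|\le R/100$ of the principal branch.*

(iii) *If $d=2$, or if the distinct branches of $f$ are linearly independent, then $\Omega$ covers the plane up to a set of zero area.*

*Proof.* We may scale so that $R=1$. The function $U$ is continuous and subharmonic on the sphere minus the origin. Hence $L:=\max_{|\lambda|\ge1}U$ is attained at a point $\lambda_1$ with $|\lambda_1|=1$.

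The principal branch is meromorphic on a domain $D$, the plane with finitely many radial slits in $|\lambda|\ge1$. Let $\mathcal G$ be the Green function of $D$ with pole at the origin. The maximum principle and Lemma 3.1(iii) give
$$V\le L-\mathcal G/d\ \text{ on }D,\qquad U\le L+a\log(1/|\lambda|)\ \text{ for }|\lambda|\le1. \tag{4.1}$$

(i) Suppose that $U=V$ on $D\cap\{|\lambda|>1\}$, and consider the circle of small radius $\epsilon$ around $\lambda_1$. The point $\lambda_1$ lies in $D$ or is the tip of a slit. Thus $\mathcal G\ge c\sqrt\epsilon$ on a fixed proportion of the part of this circle outside the unit disk. By (4.1), the mean of $U$ on the circle is at most $L+C\epsilon-c\sqrt\epsilon<U(\lambda_1)$. This contradicts subharmonicity.

(ii) We use a length–area argument, as for mean univalent functions [7]. On the unit disk let $y:=(L-W)/a$. Then $y-\log|\lambda|$ is subharmonic, and it is harmonic near the origin, where it has a value $y_0$.

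By the maximum principle, each circle $|\lambda|=\rho<1$ contains a point with $U\ge L$. At that point $U>V$ by (4.1), so $W=U$ and $y\le0$.

We claim that, for measurable $\chi\ge0$,
$$\int_{|\lambda|<1}\chi(y)|\nabla y|^2\le2\pi\int_{\mathbb R}\chi. \tag{4.2}$$
It suffices to treat bounded $\chi$ of compact support. Let $\Phi$ vanish near $-\infty$ and satisfy $\Phi''(u)=\chi((L-u)/a)$. Let $u_j$ denote the levels of $h$. By Lemma 3.1, $\sum_j\Phi(u_j)$ is subharmonic on the sphere minus the origin, and it equals $a^2(\int\chi)\log(1/|\lambda|)+O(1)$ near the origin. Its Laplacian therefore has total mass $2\pi a^2\int\chi$. On a regular disk this Laplacian is $\sum_j\Phi''(u_j)|\nabla u_j|^2$, and $W$ is the minimum of some of the $u_j$. This proves (4.2).

Let $\alpha(t)=e^{-\max(t,0)/\pi}$, and let $Y$ be the maximum of $\max(y,0)$ on $|\lambda|=\rho$. We have
$$\operatorname{div}(\alpha(y)\nabla y)\ge2\pi\delta_0+\alpha'(y)|\nabla y|^2 ,$$
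and $y\le Y$ inside the circle. So (4.2) gives, for almost every $\rho$,
$$\int_{|\lambda|=\rho}\alpha(y)\,\partial_ny\ge2\pi-2\pi\int_0^Y|\alpha'|=2\pi\alpha(Y).$$
Along the circle, $y$ crosses $(0,Y)$ at least twice. Its tangential derivative therefore satisfies
$$\int_{|\lambda|=\rho,\;y>0}\alpha(y)\,|\partial_ty|\ge2\int_0^Y\alpha=2\pi(1-\alpha(Y)).$$

Let $\chi=1$ on $(-\infty,0]$ and $\chi=2\alpha^2$ on $(0,\infty)$. Adding the two inequalities gives $\int_{|\lambda|=\rho}\chi(y)^{1/2}|\nabla y|\ge2\pi$. By Cauchy–Schwarz, $\int_{|\lambda|=\rho}\chi(y)|\nabla y|^2\ge2\pi/\rho$. Integrate over $\epsilon<\rho<1$, where $y\ge\log\epsilon+y_0-o(1)$, and apply (4.2):
$$\log(1/\epsilon)\le\log(1/\epsilon)-y_0+\pi+o(1).$$
Thus $y_0\le\pi$.

The component of $\{y<0\}$ that contains the origin is simply connected, by the maximum principle. On it $W>L>V$, so it lies in $\Omega$, and $-y$ is its Green function. Its conformal radius is $e^{-y_0}\ge e^{-\pi}$. By Koebe's theorem it contains the open disk of radius $e^{-\pi}/4>1/100$.

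(iii) Let $d=2$, so that the levels are $\pm U$. On a component of $\{U>0\}\subset X'$, the line $\{h=-U\}$ is constant. Hence $-U$ is also subharmonic there, and $U$ is harmonic. By the maximum principle the component adjoins a point over $0$. The line is therefore $(F\circ\sigma)^\perp$ for some $\sigma$, and a $G$-translate of the component lies in $\{g>0\}$. If $\{U=0\}$ had positive area, $U$ would vanish on a regular disk. It would then vanish on the connected set $X'\setminus\Sigma$, contradicting Lemma 3.1(iii).

If the branches are independent, $X_f$ has $d$ sheets. Following Nuttall [18], let $u$ be harmonic on $X_f$ away from $\lambda=0$, with
$$u=-a\log|\lambda|+O(1)\ \text{ at }o,\qquad u=\tfrac1d\log|\lambda|+O(1)\ \text{ at the other points over }0.$$
The residues balance, so $u$ exists. Its sum over the sheets is constant, and we normalize this sum to zero. Assign the levels $u\circ\sigma$ to the basis dual to the branches $F\circ\sigma$. This filtration satisfies Lemma 3.1, so by uniqueness it is $h$. Hence
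$$g(\zeta)=\max\Big\{0,\ u(\zeta)-\max_{\zeta'\neq\zeta,\ \lambda(\zeta')=\lambda(\zeta)}u(\zeta')\Big\} \tag{4.3}$$
away from the ramification points. Different branches of $u$ are different harmonic functions on $X'$, so they agree only on a set of zero area. ∎

If $M$ is a polynomial plus one algebraic function times a constant matrix of rank one, the branches of $f$ lie on an affine line, so $d=2$. The same value of $d$ occurs for a single square root. For example, if $M$ is rational in $\lambda$ and $\sqrt{1-\lambda}$ and satisfies (A1)–(A2), then (4.3) gives
$$\Omega=\mathbb C\setminus[1,\infty),\qquad e^{-g}=\left|\frac{1-\sqrt{1-\lambda}}{1+\sqrt{1-\lambda}}\right| .$$
At $\lambda=-3$, three times as far from the shift as the branch point, the convergence factor is $1/3$.

### 4.2. The waveguide problem and the Cayley transformation

Let $\tilde M(\lambda)$ be the transformed waveguide problem of [9, Section 4.1], with $\lambda=(\gamma-\gamma_0)/(\gamma+\bar\gamma_0)$. Its $n_xn_z$ interior rows are polynomials. Its $2n_z$ boundary rows contain square roots of quadratics whose zeros lie on the unit circle, which is the image of the axis $\operatorname{Re}\gamma=0$.

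Every branch of $f$ satisfies the interior equations. Hence $d\le2n_z+1$, whereas the square roots admit up to $2^{2n_z}$ choices of sign. This is why we could not assume independent branches.

**Corollary 4.2 (Waveguide problem).** *Fix a mesh. Suppose $\tilde M(0)$ is invertible, the interior block of $\tilde M(0)x$ is nonzero, and $f$ is not rational. Then Theorem 3.4 applies. Every excited eigenvalue with $|\lambda|\le1/100$ is a limit of Ritz values, and $\Omega$ extends into the half-plane $\operatorname{Re}\gamma>0$.*

*Proof.* Assumptions (A1)–(A2) hold and $R\ge1$. Apply Theorems 3.4 and 4.1. ∎

**Remark 4.3 (Effect of the Cayley transformation).** Suppose in addition that the boundary block of $b$ vanishes. Then $f$ differs only by the factor $(1-\lambda)^{-2}$ from the corresponding function for the untransformed problem expanded at $\gamma_0$. By (A2), $E$ can be identified with the span of the branches of $f$. The properties in Lemma 3.1 are unaffected by this factor and by a Möbius map that fixes the shift. The two problems therefore have the same $\Omega$ and the same $g$. For such starting vectors, the transformation changes neither the limiting domain nor the limiting rate.

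## 5. Slow convergence inside the Taylor disk

### 5.1. A small algebraic problem

For small $\epsilon>0$, let $t(\lambda)\sim1/\lambda$ solve $1/\lambda=t+1/t+\epsilon/(t-3)$. Take
$$M=\begin{bmatrix}1&0&0\\-1/t&1&0\\0&-1/t&1\end{bmatrix},\qquad x=e_1,\qquad f=(1,t^{-1},t^{-2}).$$
The three branches of $f$ are independent, and (4.3) holds with $u=\frac13\log|t(t-3)|+\text{const}$.

As $\epsilon\to0$, the branch points tend to $\lambda=\pm\frac12$ and $\lambda=0.3$. The point $t=3.2$ has $\lambda\approx0.285$, so it lies on the principal branch inside the Taylor disk. A second point over the same $\lambda$ tends to $t=1/3.2$. The limiting values of $|t(t-3)|$ at these two points are $0.64$ and about $0.84$. Hence $g=0$ near $t=3.2$, and $g>0$ near $t=1/3.2$.

Now use (3.3), which does not change the Taylor disk, to place an eigenvalue near $t=3.2$. In the sense of Theorem 3.4(iii), IAR does not converge to it geometrically. It does converge geometrically to an eigenvalue placed over the same $\lambda$ on the second sheet. Related divergence regions are known for simultaneous Padé approximants [5].

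### 5.2. Large-scale problems

The next result concerns the range $m<n$ in which TIAR is used. Its proof steers the zeros of the Arnoldi polynomials with small Taylor coefficients, in the spirit of Wallin's examples for Padé approximation [24]. Here the steering must succeed at every step.

**Theorem 5.1 (No geometric rate from analyticity).** *For all $R>1$ and $\epsilon>0$ there is an $m_0$ with the following property. For every $n\ge2$ there are an $n\times n$ function $M$, holomorphic on $|\lambda|\le R$, and a starting vector $x$ such that:*

(i) *$\|M(\lambda)-\operatorname{diag}(1-\lambda,I)\|\le\epsilon$ for $|\lambda|\le R$, and $\|x-e_1\|\le\epsilon$;*

(ii) *$\lambda=1$ is the only eigenvalue in this disk, and it is simple and excited;*

(iii) *for $m_0\le m\le n-2$, every Ritz value $\theta$ satisfies $|\theta-1|\ge m^{-2}$.*

By comparison, the Taylor polynomial of degree $m$ of these problems has an eigenvalue within $CR^{-m}$ of $1$.

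*Proof.* We first work on $\mathbb C\oplus\ell^2$, with
$$M=\begin{bmatrix}(1-\lambda)\alpha(\lambda)&0\\-u(\lambda)&I\end{bmatrix},\qquad \alpha=1+\sum_{k\ge0}\xi_kS^{-k-1}\lambda^k,\qquad u=\sum_{k\ge0}u_k\lambda^k,$$
and $x=(1,u_0)$. Here $|\xi_k|\le1$, and $S\ge4$ is so large that $|\alpha-1|\le1/2$ and $|(1-\lambda)(\alpha-1)|\le\epsilon/2$ on the disk.

We have $f=f_0\cdot(1,u)$ with $f_0=\alpha(0)/((1-\lambda)\alpha)$. Write $[qf_0]_{\le m}=\lambda^mp(1/\lambda)$, where $p(\mu)=\sum p_j\mu^j$ is monic of degree $m$. Then
$$\mathcal J_m(q)^2=\sum_{j=0}^m\frac{|p_j|^2+\|\Lambda T^jp\|^2}{j!^2},\qquad \Lambda\mu^k:=u_k,\quad Tp:=\frac{p-p(0)}\mu. \tag{5.1}$$
The minimizer $p$ therefore does not depend on $\alpha$. Let $\|p\|:=\max_j|p_j|\ge1$.

*Choice of $u$.* Fix $\eta>0$ with $(2\eta)^{1/16}\le1/(4S)$. For $s\ge1$ put $z_s=1+(-1)^s\eta$. Let $\Lambda_sp$ consist of the first $4^{s-1}$ Taylor coefficients at $z_s$ of the truncation of $p$ to degrees below $4^{s+1}$. Set $\Lambda=\bigoplus_sB^{-4^s}\Lambda_s$, with $B$ large. Then
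$$\|u_k\|\le2\cdot3^kB^{-\max(4,k/4)} .$$
Hence $\|u\|\le\epsilon/2$ on the disk for large $B$. Testing (5.1) with $\mu^m$ gives $\varepsilon_m\le C_B(3B^{-1/4})^m$.

*The minimizer is small near $1$.* Given a large $m$, choose $s$ such that $J=4^{s-1}$ satisfies $4J\le m<16J$. Let
$$\tilde p=\mu^{2J}(\mu-z_{s-1})^{J/4}\,v(\mu),\qquad\deg v<J,$$
agree with $p$ modulo $(\mu-z_s)^J$. Then $\deg\tilde p<4J\le m$. Cauchy's estimate gives $\|\tilde p\|\le\Gamma^m\|p\|$, where $\Gamma$ denotes constants that depend only on $\eta$.

For $j\le J$ we have $\tilde p_j=0$ and $\Lambda_{s'}T^j\tilde p=0$ for all $s'<s$. Indeed, $T^j\tilde p$ is divisible by $\mu^J$, which handles $s'\le s-2$. It also has degree below $4J$ and is divisible by $(\mu-z_{s-1})^{J/4}$, which handles $s'=s-1$. These contributions to (5.1) are thus the same for $p$ and $p-\tilde p$.

By minimality, $B^{-4J}\|\Lambda_sp\|$ is at most the norm of the remaining contributions for $p-\tilde p$. These are of three kinds.

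- The terms with $j>J$ contribute at most $\Gamma^m\|p\|/J!$.
- The terms with $s'>s$ contribute at most $\Gamma^mB^{-16J}\|p\|$.
- The terms with $s'=s$ and $j\le J$ contribute at most $\Gamma^mB^{-4J}\varepsilon_m$. To see this, write $T^j(p-\tilde p)=\mu^{-j}(p-\tilde p)-\sum_{i<j}p_i\mu^{i-j}$. The first part vanishes to order $J$ at $z_s$, and $|p_i|\le i!\,\varepsilon_m$.

Consequently
$$\|\Lambda_sp\|\le\Gamma^m\|p\|\,\big(\varepsilon_m+B^{-3m/4}+B^m/J!\big).$$
For $B$ sufficiently large, this is at most $(2S)^{-m}\|p\|$ for all large $m$. Expanding $p$ at $z_s$ gives, for $|\mu-1|\le\eta$ and large $m$,
$$|p(\mu)|\le2\|\Lambda_sp\|+(2\eta)^J3^{m+1}\|p\|\le S^{-m-1}\|p\|\le A_m:=\max_jS^{-j-1}|p_j|. \tag{5.2}$$

*Choice of $\alpha$.* Let $t_i=[\alpha(\lambda)\lambda^mp(1/\lambda)]_i$. Then
$$\frac{\alpha(0)\,q_m(\lambda)}{\lambda^{m+1}}=t_m+(1-\lambda)\Big(\frac{\alpha(\lambda)p(1/\lambda)}{\lambda}-\sum_{i>m}t_i\lambda^{i-m-1}\Big).$$
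For $i>m$ we have $|t_i|\le(m+1)A_mS^{m-i}$. By (5.2), the expression in the large parentheses is smaller than $mA_m$ in modulus when $|\lambda-1|\le m^{-2}$ and $m$ is large.

Choose the $\xi_k$ independent and uniform in the unit disk. Since $t_m=p_0+\sum_k\xi_kS^{-k-1}p_k$, the event $|t_m|<A_m/m$ has probability at most $m^{-2}$. By the Borel–Cantelli lemma, there is a choice with $|t_m|\ge A_m/m$ for all large $m$. For this choice, $q_m$ has no zero within $m^{-2}$ of $1$ once $m\ge m_0$.

Finally, project $u$ orthogonally onto an $(n-1)$-dimensional subspace that contains $u_0,\dots,u_{n-2}$. This preserves (i), (ii), and the functional (5.1) for $m\le n-2$. ∎

## 6. Concluding remarks and outlook

For algebraic problems satisfying (A1)–(A2), IAR behaves asymptotically as a simultaneous rational approximation method. It selects its own branch cuts and its own sheet, and the Taylor disk neither contains its domain of convergence nor is always contained in it.

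Several questions remain. Theorem 3.4 is a statement about $m\to\infty$ for fixed $n$. It does not say when the asymptotic regime begins, so it does not predict the iteration counts in [9]. Theorem 5.1 shows that a mesh-independent geometric estimate must use more than bounds on $M$ in a disk. We have bounded the number of Ritz values near an eigenvalue only by $o(m)$. The constant $1/100$ has not been optimized, and rounding errors have not been considered.

## Appendix A. Proof of Lemma 3.1

We begin with a removability result, which is also used in Appendix B.

**Lemma A.1 (Removable sets).** *Let $\Sigma$ be a relatively closed set of Hausdorff dimension zero in a plane domain. Let $w$ be upper semicontinuous, and subharmonic outside $\Sigma$. Suppose that, for each $z\in\Sigma$, the value $w(z)$ exceeds the mean of $w$ on the circle of radius $\rho$ around $z$ by at most $O(\rho)$. Then $w$ is subharmonic.*

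*Proof.* Work in a relatively compact disk. For each $k$, cover the part of $\Sigma$ in its closure by finitely many disks with centers $z_{ki}$ and radii $\rho_{ki}$, such that $\sum_i\sqrt{\rho_{ki}}\le4^{-k}$. The function
$$p(z)=\sum_{k,i}2^k\rho_{ki}\log\max(|z-z_{ki}|,\rho_{ki})$$
is continuous and subharmonic. If $|z-z_{ki}|<\rho_{ki}$, its mean on the circle of radius $3\rho_{ki}$ around $z$ exceeds $p(z)$ by at least $2^k\rho_{ki}\log3$. Hence $w+\epsilon p$ satisfies the sub-mean inequality at every point, for some arbitrarily small radii. It is therefore subharmonic. Let $\epsilon\to0$. ∎

We use the following known facts about maps from a compact Riemannian surface, possibly with boundary, into a complete CAT(0) space.

1. The $L^2$ maps form a complete CAT(0) space, on which the energy $\int|\nabla h|^2$ is convex and lower semicontinuous. The Dirichlet problem has a unique solution. Energy minimizers satisfy interior Lipschitz bounds in terms of their energy [14].
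2. On a connected surface, $\min_p\int\operatorname{dist}(h,p)^2\le C\int|\nabla h|^2$ [15].
3. A convex lower semicontinuous function on a complete CAT(0) space attains its minimum if it has a nonempty bounded sublevel set [2].
4. A locally minimizing map from a surface into a Euclidean building, which need not be locally finite, locally takes values in one apartment outside a closed set of Hausdorff dimension zero [3, Theorem 1.1].

*The functional.* Give $X$ a $G$-invariant conformal metric. Choose $\rho$ so small that $\{|\lambda|\le\rho\}$ consists of disjoint disks. On the punctured disk at $o$, use the cylinder coordinates $\lambda=\rho e^{-s+\mathrm i\vartheta}$. Let $\langle\cdot\rangle$ denote the mean over a circle $s=\text{const}$.

Write $|h|=\operatorname{dist}(h,0)$. A basis that splits $h$ and $\nu$ shows that
$$\operatorname{dist}(h,s\nu)^2=|h|^2-2sW(h)+as^2. \tag{A.1}$$
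The function $W$ is $\sqrt a$-Lipschitz, since each coordinate on an apartment has this Lipschitz constant.

For equivariant maps $h\in L^2(X,\mathcal N)$ and $S\ge0$, define
$$I_S(h)=\frac1{4\pi|G|}\int_{|\lambda|\ge\rho e^{-S}}|\nabla h|^2-\langle W(h)\rangle_{s=S}+\frac{aS}2 ,$$
with value $+\infty$ if the energy is infinite. This functional is convex. It is also lower semicontinuous. Indeed, the trace inequality for the scalar function $W(h)$ bounds the energy along any $L^2$-convergent sequence on which $I_S$ is bounded above, and the traces then converge weakly.

For $S'>S$,
$$I_{S'}-I_S=\int_S^{S'}\Big\langle\tfrac12\big(|\nabla h|-\sqrt a\big)^2+\big(\sqrt a\,|\nabla h|-\partial_sW(h)\big)\Big\rangle ds, \tag{A.2}$$
and both terms in the integrand are nonnegative. Set $I=\sup_SI_S$.

The stabilizer of $o$ fixes $F$, and hence $\nu$. So the map that equals $s\nu$ on the cylinder extends equivariantly, with value $0$ on $|\lambda|\ge\rho$. This map has $I=0$.

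*Existence of a minimizer.* Let $\mathcal E$ be the energy of $h$ on $|\lambda|\ge\rho$, and let $p$ be its center of mass there. By equivariance, $p$ is fixed by $G$. The subspace on which $p$ takes its lowest level is therefore $G$-stable. It cannot lie in $F^\perp$, since it would then annihilate every branch of $F$. Hence $W(p)$ is the lowest level of $p$, which is at most $-|p|/d$.

Fact 2 and the trace inequality now give
$$I(h)\ge I_0(h)\ge c\,\mathcal E-C\sqrt{\mathcal E}+|p|/d .$$
On $\{I\le0\}$ this bounds $\mathcal E$, $|p|$, and the integral (A.2) over $(0,\infty)$. The area element on the cylinder decays exponentially, so $\{I\le0\}$ is bounded in $L^2$. By Fact 3, $I$ has a minimizer $h$.

*Properties (i) and (ii).* Take a small disk around a point of $X'$, invariant under the stabilizer of that point. The solution of the Dirichlet problem with the boundary values of $h$ is equivariant, by uniqueness. It can therefore be substituted for $h$ on the $G$-orbit of the disk. Hence $h$ is locally minimizing, and it is locally Lipschitz on $X'$. Fact 4 gives (i). A convex function of harmonic functions is subharmonic, so (ii) follows from (i) and Lemma A.1.

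*Property (iii).* Both terms of (A.2) are integrable over $(0,\infty)$. By Cauchy–Schwarz, $\int_0^s\langle|\nabla h|\rangle=\sqrt a\,s+O(\sqrt s)$. Therefore
$$\langle|h|\rangle\le\sqrt a\,s+O(\sqrt s),\qquad\langle W\rangle=as+O(\sqrt s).$$
The energy on sections of the cylinder of unit length is bounded. So $h$ is uniformly Lipschitz in $(s,\vartheta)$, and these estimates hold pointwise. By (A.1), $\operatorname{dist}(h,s\nu)=o(s)$.

It follows that $W>V$ near $o$, so $W=U$ is harmonic there. Since $W-as=o(s)$, this difference is bounded. Likewise $V+s/d$ is subharmonic and $o(s)$, hence bounded above. The $d-1$ levels of $h$ on $F^\perp$ are at most $V$ and sum to $-W$. Each of them is therefore $-s/d+O(1)$, which proves (iii). ∎

## Appendix B. Proof of Lemma 3.2

Cover $X'\setminus\Sigma$ by countably many regular disks. We restrict all rows to a countable $G$-stable subfield of $K$ that contains the entries of $F$, of the given row, of a basis of $E^0$, and of the splitting bases of these disks.

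By continuity, a sublevel space of $h_\zeta$ is also a sublevel space at all nearby points. Hence the filtrations at points of $\Sigma$ are split over this subfield as well.

*Subsequential limits.* Multiplying $\ell$ by a fixed polynomial makes it holomorphic over $\mathbb C$, and does not affect $L^1_{\rm loc}$ limits. By compactness and a diagonal argument, every subsequence has a further subsequence along which
$$\tfrac1m\log|\ell P_m|-a\log|\lambda|\to v_\ell$$
for all $\ell$, where $v_\ell$ is subharmonic on $X^\circ$ or identically $-\infty$. For nonzero $\alpha$ in the subfield,
$$v_{\alpha\ell}=v_\ell,\qquad v_{\ell+\ell'}\le\max(v_\ell,v_{\ell'}),\qquad v_{\ell\circ\sigma}=v_\ell\circ\sigma. \tag{B.1}$$
These relations hold almost everywhere, and hence everywhere by subharmonicity.

Let $\ell\in E^0$ be a polynomial row. Then $\ell P_m=O(\lambda^{m+1})$, so this polynomial involves only coefficients of $P_m$ of index above $m-\deg\ell$. Admissibility gives $v_\ell\equiv-\infty$. Such rows span $E^0$, so $v_\ell$ depends only on the class of $\ell$ in $E^*$. Not all $v_\ell$ are $-\infty$, because $\max_{|\lambda|=1}\|P_m\|\ge1$.

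Admissibility also gives $v_\ell\le a\max(0,\log(1/|\lambda|))$. If $\ell F=0$, then $\ell P_m=O(\lambda^{m+1})$ at $o$. Schwarz's lemma on a fixed disk then gives $v_\ell\le\frac1d\log|\lambda|+C$. Thus
$$v_\ell\le\nu(\ell)\log(1/|\lambda|)+C\quad\text{near }o, \tag{B.2}$$
with $C$ independent of $\ell$.

*Upper bound.* Define
$$w(\zeta):=\max_{\ell\neq0}\big(v_\ell(\zeta)-h_\zeta(\ell)\big).$$
By (B.1), the maximum may be taken over any basis that splits $h_\zeta$. So $w$ is subharmonic on regular disks.

At an arbitrary point $\zeta_0\in X^\circ$, replacing $h_\zeta$ by $h_{\zeta_0}$ in the definition gives a subharmonic function. It differs from $w$ by $O(|\zeta-\zeta_0|)$. By Lemma A.1, $w$ is subharmonic on $X^\circ$.

The function $w$ is $G$-invariant. It is bounded above near the points over $\infty$. By (B.2) and Lemma 3.1(iii), it is also bounded above near the points over $0$. Since $X$ is compact, $w$ is a finite constant $\kappa'$. In particular, $v_\ell\le h(\ell)+\kappa'$.

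*Equality.* Consider a regular disk in $X^\circ$. For each distinct harmonic function $u$ among the levels, let $L_u$ be the span of the basis vectors with level $u$. For nonzero $\ell\in L_u$, the function $v_\ell-u-\kappa'$ is subharmonic and nonpositive. It is therefore identically zero or everywhere negative. By (B.1), the rows of the second kind form, together with zero, a subspace. Let $k_u$ be its codimension in $L_u$, and set
$$k:=\sum_uk_u,\qquad\phi:=\sum_uk_u\,u .$$
We have $k\ge1$ because $w=\kappa'$.

At a point $\zeta$ where the distinct functions $u$ take distinct values, (B.1) shows that $k_u$ is the codimension of
$$\{\ell:h_\zeta(\ell)\le u(\zeta),\ v_\ell(\zeta)<u(\zeta)+\kappa'\}\quad\text{in}\quad\{\ell:h_\zeta(\ell)\le u(\zeta)\}.$$
This description does not involve the basis, and such points are dense. Hence $k$ and $\phi$ agree on overlapping disks, and they are $G$-invariant. Since $X^\circ\setminus\Sigma$ is connected, $k$ is constant and $\phi$ is harmonic on this set.

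The gradient of $\phi$ is locally bounded on $X'$, because $h$ is locally Lipschitz. By Painlevé's theorem, the holomorphic form $\partial\phi$ extends across $\Sigma$ and across the points over $\infty$. These sets do not disconnect any disk, so $\phi$ extends harmonically to $X'$.

Near $o$ the top level is simple, and its multiplicity $k_u$ is a constant $\iota\in\{0,1\}$. By Lemma 3.1(iii),
$$\phi=(\iota-k/d)\log(1/|\lambda|)+O(1).$$
By invariance, the same expansion holds at every point over $0$. The maximum and minimum principles force $\iota=k/d$. Since $k\ge1$, we conclude that $k=d$.

Thus $v_\ell=u+\kappa'$ for every nonzero $\ell\in L_u$. By (B.1), $v_\ell=h(\ell)+\kappa'$ for every $\ell\ne0$ wherever the distinct functions $u$ take distinct values, that is, almost everywhere.

Finally, $1\le\max_{|\lambda|\le1}\|P_m\|\le m+1$. The upper bound gives $\max_{|\lambda|=1}U+\kappa'\le0$, and the lower bound with Hartogs' lemma gives the reverse inequality. Hence $\kappa'=\kappa$ for every subsequence, and the whole sequence converges. ∎
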